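# Convex Order of Scores and the Limits of Gaussian Approximation in Generalized Additive Models with Typical Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse generalized additive models (GAMs) with non-Gaussian responses can attain Gaussian rates of estimation. We determine how far this agreement extends to other decision problems. We consider bounded predictors with components of Hölder smoothness $\alpha\ge1$, and covariates that are drawn once from the uniform distribution and then held fixed. When $p\gg n^{1-1/(2\alpha)}$, we find the exact limit of the Le Cam deficiency between any two GAMs in local neighborhoods of a constant predictor. On the whole function class, the deficiency tends to one unless the two score distributions are in convex order at every value of the predictor. If they are, it tends to zero, provided that the sparsity is fixed and $\log p=o(n^{2\alpha/(4\alpha+1)})$. In particular, above the threshold, logistic, Poisson, negative binomial, and gamma data cannot reproduce Gaussian data with any fixed noise variance. The exponent is sharp: for fixed sparsity and $p\le n^{1-1/(2\alpha)}/\log^6n$, strictly larger Fisher information is enough for the deficiency to vanish.

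*Keywords and phrases:* convex order, generalized additive model, Le Cam deficiency, non-Gaussian data, weak optimal transport

## 1 Introduction

### 1.1 Comparing Generalized Additive Models

In a GAM, the responses $y_1,\dots,y_n$ are independent, and $y_i$ has density $q_{f(x_i)}$, where

$$q_\eta(y)=\exp\left\{\frac{y\,\xi(\eta)-b(\xi(\eta))}{\tau}+c(y,\tau)\right\},\qquad f(x)=\mu+\sum_{j=1}^pf_j(x_j).\tag{1.1}$$

The dispersion $\tau$ is known, $g$ is the link, and $\xi=(g\circ b')^{-1}$. We call a choice of family, dispersion, and link a *specification*.

Bai [2] studies (1.1) with fixed covariates, sparse $f$, and $p\gg n$. For canonical and non-canonical links, that paper states posterior contraction at the Gaussian minimax rate, together with selection consistency. Results on contraction, selection, and posterior normality for sparse generalized linear models appear in [10, 13, 15]. The strongest possible improvement of such results would be a transfer principle, under which non-Gaussian and Gaussian data can be converted into one another. Every risk bound with bounded loss would then carry over automatically.

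For one covariate, this principle is true. Grama and Nussbaum [9] proved that exponential family regression is asymptotically equivalent to a Gaussian model with the same Fisher information when the smoothness exceeds $1/2$. At smoothness $1/2$, nonparametric equivalence can fail [3]. Recently, Jirak et al. [11] proved equivalence with white noise for additive regression with Gaussian responses, random design, and a moderately growing number of components. These results do not compare response distributions in the regime of [2].

We show that the transfer principle fails in that regime for typical fixed designs, and we identify what replaces it.

a) When $p\gg n^{1-1/(2\alpha)}$, the local deficiency between two GAMs has an explicit limit. It depends on the entire distribution of the score of one observation (Theorem 1).

b) Above this threshold, one GAM can simulate another only if their scores are in convex order. For fixed sparsity and $\log p=o(n^{2\alpha/(4\alpha+1)})$, this condition is also sufficient (Theorem 2).

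c) For fixed sparsity and $p$ below the threshold by a factor $\log^6n$, strictly larger Fisher information suffices. Thus the exponent cannot be improved (Theorem 3).

The ingredients have earlier sources. Convex order of scores is the classical local comparison of *single* experiments [20] and is closely related to Lehmann's order [14]. Our point is that it survives in the large-sample limit, even though a simulation may pool all $n$ observations. The constant in Theorem 1 is a barycentric weak transport cost [7, 1]. Lower bounds on deficiencies through specially chosen decision problems appear in [3, 18], and Lemma B.1 is a uniform statement in the spirit of [5]. The sample splitting is due to Nussbaum [16]. Martingale embeddings and Brownian couplings were used for Gaussian approximation in [8, 4, 6]. We are not aware of an earlier version of a)–c).

Section 2 defines the experiments, and Section 3 states the theorems. Section 4 applies them to standard families, and Section 5 concludes. The proofs are in Appendices A and B.

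### 1.2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf I$ for the identity matrix, and $\preceq$ for the positive semidefinite order. The standard normal distribution function and density are $\Phi$ and $\varphi$. Total variation distance, denoted TV, takes values in $[0,1]$. Constants $c,C>0$ may change between lines and do not depend on $n$ or $p$.

The norm $\|u\|_{C^\alpha}$ is the sum of the supremum norms of the derivatives of $u$ up to order $r=\lceil\alpha\rceil-1$ and the $(\alpha-r)$-Hölder seminorm of $u^{(r)}$. We write $V\le_{cx}V'$ if $\mathbb Eh(V)\le\mathbb Eh(V')$ for every convex $h$. For centered variables with quantile functions $Q$ and $Q'$, this is equivalent to $\int_u^1Q\le\int_u^1Q'$ for all $u\in(0,1)$.

## 2 Sparse GAMs as Statistical Experiments

Fix $\alpha\ge1$, $L>0$, and a compact interval $T$ with nonempty interior. For $s\ge1$, let

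$$\mathcal H=\Big\{f=\mu+\sum_{j\in S}f_j:\ |S|\le s,\ \int_0^1f_j=0,\ \|f_j\|_{C^\alpha}\le L,\ f([0,1]^p)\subset T\Big\}.$$

This is the class of [2], with explicit bounds and with smaller supports allowed. Every specification below is fixed as $n\to\infty$ and satisfies the following condition.

**Condition 1.** On an open interval containing $T$, the function $\xi$ is twice continuously differentiable with $\xi'>0$. It takes values in the interior of the natural parameter space, where $b''>0$.

The score of one observation is

$$V_\eta=\xi'(\eta)\{y-b'(\xi(\eta))\}/\tau,\qquad y\sim q_\eta.$$

Its variance is the Fisher information $I(\eta)$, and we denote its quantile function by $Q_\eta$.

Given a design $X\in[0,1]^{n\times p}$ and a specification $A$, let $P_f^A$ be the law of the responses. The deficiency of $A$ with respect to $B$ is

$$\delta_n(A,B)=\inf_K\ \sup_{f\in\mathcal H}\ \mathrm{TV}(KP_f^A,P_f^B).\tag{2.1}$$

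The infimum is over all Markov kernels from response vectors to response vectors. A kernel may depend on $X$ but not on $f$. We say that $A$ *simulates* $B$ if $\delta_n(A,B)\to0$. In that case, every risk with loss in $[0,1]$ that is attainable under $B$ is attainable under $A$, up to $o(1)$.

A limit holds *for typical designs* if it holds uniformly on sets of designs whose Lebesgue measure tends to one. This amounts to convergence in probability when $X$ has independent uniform entries, as in the simulations of [2]. The experiments themselves are always conditional on $X$.

Our comparison rests on the quantity

$$\gamma_\eta(A,B)=\sup\Big\{\int_0^1\chi\,(Q_\eta^B-Q_\eta^A):\ \chi\text{ nondecreasing},\ \int_0^1\chi^2\le1\Big\}.\tag{2.2}$$

It is the $L^2$ norm of the projection of $Q^B_\eta-Q^A_\eta$ onto the cone of nondecreasing functions. It vanishes exactly when $V_\eta^B\le_{cx}V_\eta^A$.

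## 3 Asymptotic Theory

### 3.1 The Exact Local Deficiency

Our lower bounds need the following growth condition.

**Condition 2.** $p/n^{1-1/(2\alpha)}\to\infty$.

The theorems of [2] assume $\log p\gtrsim n^{1/(2\alpha+1)}\log n$, so Condition 2 holds throughout their range.

For $\mu$ in the interior of $T$ and $t>0$, let $\delta_n^{\mu,t}(A,B)$ be (2.1) with $\mathcal H$ replaced by

$$\mathcal H_n(\mu,t)=\Big\{f\in\mathcal H:\ \sum_{i=1}^n(f(x_i)-\mu)^2\le t^2,\ \max_i|f(x_i)-\mu|\le n^{-1/4}\Big\}.$$

**Theorem 1.** *Suppose that Conditions 1–2 hold, and let $s=s_n\ge1$ be arbitrary. Then for typical designs,*

$$\delta_n^{\mu,t}(A,B)\ \longrightarrow\ 2\Phi\Big(\frac{t\,\gamma_\mu(A,B)}2\Big)-1.$$

*Proof.* Appendix B.1.

For two Gaussian specifications, $\gamma_\mu(A,B)=(\sqrt{I_B(\mu)}-\sqrt{I_A(\mu)})_+$. One might expect the central limit theorem to give this value for all specifications. Theorem 1 shows that it does not. The proof also shows that kernels which treat each response separately are asymptotically optimal on these neighborhoods.

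**Remark 1.** A component of amplitude $n^{-1/2}$ can oscillate about $n^{1/(2\alpha)}$ times. Local alternatives therefore have about $pn^{1/(2\alpha)}$ degrees of freedom, and Condition 2 says that this number greatly exceeds $n$. The lower bound uses only one active component. The decision problem that separates $A$ from $B$ is to rank the $n$ subjects according to $f(x_i)$.

### 3.2 A Zero–One Law on the Whole Class

**Theorem 2.** *Suppose that Condition 1 holds.*

*(a) Assume Condition 2, and let $s\ge1$ be arbitrary. If $V^B_\eta\le_{cx}V^A_\eta$ fails for some $\eta\in T$, then $\delta_n(A,B)\to1$ for typical designs.*

*(b) Assume that $s$ is fixed and $\log p=o(n^{2\alpha/(4\alpha+1)})$. If $V^B_\eta\le_{cx}V^A_\eta$ for every $\eta\in T$, then $\delta_n(A,B)\to0$ for typical designs.*

*Proof.* Appendix B.2.

The criterion has a simple interpretation. For one observation, $\int_{1-u}^1Q_\eta$ is the slope at $\eta$ of the power function of the one-sided test of level $u$. Thus, when the growth conditions of both parts hold, $A$ simulates $B$ exactly when a single observation from $A$ gives at least as much local power as one from $B$, at every level and every $\eta$.

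### 3.3 Sharpness of the Dimension Threshold

Convex order implies $I_A\ge I_B$ but is much stronger. The next theorem shows that the stronger requirement is caused by the number of covariates.

**Theorem 3.** *Suppose that Condition 1 holds, $s$ is fixed, and $p\le n^{1-1/(2\alpha)}/\log^6n$. If $I_A(\eta)>I_B(\eta)$ for every $\eta\in T$, then $\delta_n(A,B)\to0$ for typical designs.*

*Proof.* Appendix B.3.

Suppose that $s$ is fixed and $I_A>I_B$ on $T$, but the convex order fails somewhere. Then the limiting deficiency jumps from zero to one as $p$ passes $n^{1-1/(2\alpha)}$, within a logarithmic window. For Lipschitz components, the transition occurs near $p=\sqrt n$.

## 4 Examples

### 4.1 Gaussian and Non-Gaussian Responses

**Corollary 1.** *Suppose that Conditions 1–2 hold. Let $N$ be a Gaussian specification with any link and any variance. For typical designs:*

*(a) If $A$ is not Gaussian, then $\max\{\delta_n(A,N),\delta_n(N,A)\}\to1$.*

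*(b) If $A$ is binomial, Poisson, negative binomial, or gamma, then $\delta_n(A,N)\to1$. This remains true if $A$ supplies any fixed number of independent replicates at every design point.*

*(c) If $A$ is Poisson, negative binomial, or gamma, then also $\delta_n(N,A)\to1$.*

*Proof.* We apply Theorem 2(a). For (a), convex order in both directions forces equal score distributions. The score is affine in $y$, so $A$ would be Gaussian.

For (b), $V_\eta^A\ge-m$ for some $m$. Hence $\mathbb E(-m-V_\eta^A)_+=0<\mathbb E(-m-V_\eta^N)_+$. With $r$ replicates, the averages are sufficient and follow (1.1) with dispersion $\tau/r$, so the same argument applies.

For (c), $\mathbb Ee^{\lambda V^A_\eta}>\mathbb Ee^{\lambda V_\eta^N}$ for large $\lambda$. ∎

### 4.2 Logistic Regression

Let $A$ be logistic regression, and let $N$ be the model $y_i\sim\mathcal N(f(x_i),\sigma^2)$.

**Corollary 2.** *Suppose that $0\in T$, $s$ is fixed, and $\log p=o(n^{2\alpha/(4\alpha+1)})$. The following hold for typical designs.*

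| | $p\le n^{1-1/(2\alpha)}/\log^6n$ | $p\gg n^{1-1/(2\alpha)}$ |
|---|---|---|
| $N$ simulates $A$ | if $\sigma^2<4$ | if and only if $\sigma^2\le8/\pi$ |
| $A$ simulates $N$ | if $\sigma^2>1/\min_TI_A$ | for no $\sigma^2$ |

*Proof.* The first column is Theorem 3, since $I_A\le1/4$ and $I_N=\sigma^{-2}$. The bottom right entry is Corollary 1(b).

For the remaining entry, write the success probability at $\eta$ as $\Phi(z)$. The function $u\mapsto\int_u^1Q_\eta^A$ is piecewise linear, with a single peak of height $\Phi(z)\Phi(-z)$ at $u=\Phi(-z)$. The function $\int_u^1Q^N_\eta=\varphi(\Phi^{-1}(u))/\sigma$ is concave. Hence the convex order holds exactly when $\sigma\,\Phi(z)\Phi(-z)\le\varphi(z)$.

Comparing the bivariate normal probabilities of a square and its inscribed disc gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Equivalently, $\sqrt{8/\pi}\,\Phi(z)\Phi(-z)\le\varphi(z)$, with equality at $z=0$. Theorem 2 now gives the claim. ∎

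**Remark 2.** No kernel converts one $\mathcal N(\eta,\sigma^2)$ observation exactly into one logistic observation for all $\eta\in T$. The resulting success probability would be an entire function of $\eta$, whereas the logistic function has poles. Thus the condition in Theorem 2(b) is strictly weaker than Blackwell dominance for one observation.

The local limits are also explicit. Take $\mu=0$ and $\sigma=2$, so that the two Fisher informations agree. With $z=\Phi^{-1}(u)$, we have $Q_0^N-Q_0^A=(z-\operatorname{sign}z)/2$. The nondecreasing projections of this function and of its negative are $\operatorname{sign}(z)(|z|-1)_+/2$ and $\operatorname{sign}(z)(1-\sqrt{2/\pi})/2$. Therefore, for $Z\sim\mathcal N(0,1)$,

$$\gamma_0(A,N)=\tfrac12\{\mathbb E(|Z|-1)_+^2\}^{1/2}\approx0.194,\qquad\gamma_0(N,A)=\tfrac12\big(1-\sqrt{2/\pi}\big)\approx0.101.$$

## 5 Conclusion

For typical fixed designs, the agreement between Gaussian and non-Gaussian GAMs in [2] cannot be strengthened to asymptotic equivalence anywhere in the range of $p$ considered there. Once $p\gg n^{1-1/(2\alpha)}$, simulation requires convex order of the scores, and the cost of violating this order is given exactly by Theorem 1. This obstruction applies to all procedures. It does not contradict the rates stated in [2], which concern particular losses.

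We have not settled the logarithmic window between Theorem 3 and Condition 2, or the case of equal Fisher information below the threshold. Theorems 2(b) and 3 also require fixed sparsity, and we do not know whether the restriction on $\log p$ in Theorem 2(b) is necessary.

## A Preliminary Results

**Lemma A.1** (local expansion). *Let $R_t=q_{\eta+t}/q_\eta$. There is $t_0>0$ such that, for all $\eta\in T$ and $|t|\le t_0$, with norms and expectations under $q_\eta$,*

$$\|R_t-1-tV_\eta\|_4+\|R_t^{1/2}-1-tV_\eta/2\|_4\le Ct^2,\qquad\|R_t^{-1}\|_4\le C,\qquad\mathbb Ee^{t_0|V_\eta|}\le C.$$

*Proof of Lemma A.1.* The function $\log R_t$ is affine in $y$, with coefficients that are $C^2$ in $t$ and vanish at $t=0$. Hence $R_t^{-1}$ and the second $t$-derivatives of $R_t$ and $R_t^{1/2}$ are bounded by $C(1+y^2)e^{Ct_0|y|}$. Since $\xi(T)$ is a compact subset of the interior of the natural parameter space, $\mathbb Ee^{c|y|}$ is bounded on $T$ for some $c>0$. Take $t_0$ small and apply Taylor's theorem. ∎

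We also use the standard local asymptotic normality expansion. Suppose that the $y_i$ are i.i.d. and that $1+\Delta_i\zeta(y_i)+r_i(y_i)$ are likelihood ratios, where $\mathbb E\zeta=0$, $\mathbb E\zeta^2<\infty$, and $\|r_i\|_2\le C\Delta_i^2$. If $\max_i|\Delta_i|\to0$ and $\sum_i\Delta_i^2=O(1)$, then

$$\sum_i\log(1+\Delta_i\zeta(y_i)+r_i(y_i))=\sum_i\Delta_i\zeta(y_i)-\tfrac12\,\mathbb E\zeta^2\sum_i\Delta_i^2+o_P(1).\tag{A.1}$$

The product of these ratios is uniformly integrable, because it has mean one and so does each of its lognormal weak limits.

**Lemma A.2** (pilot estimator). *Suppose that $s$ is fixed and $\log p=o(n^{2\alpha/(4\alpha+1)})$. Let $J\subset[n]$ be deterministic with $|J|\ge cn$. There is an estimator $\hat f$ based on $(y_i)_{i\in J}$, with values in a finite subset of $\mathcal H$, and a sequence $\rho_n\to0$ such that, for typical designs,*

$$\sup_{f\in\mathcal H}P_f\Big(\sum_{i=1}^n(\hat f-f)^4(x_i)>\rho_n\Big)\to0.$$

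*Proof of Lemma A.2.* Put $\epsilon_n^2=\log p/n+n^{-2\alpha/(2\alpha+1)}$. A Hölder ball has $\epsilon$-entropy $O(\epsilon^{-1/\alpha})$ in the supremum norm [12]. Hence $\mathcal H$ has an $\epsilon_n$-net $\mathcal N\subset\mathcal H$ in that norm with $\log|\mathcal N|\le Cn\epsilon_n^2$.

Let $\|\cdot\|_J$ be the empirical $L^2$ norm on $J$. By Bernstein's inequality and a union bound, typical designs satisfy

$$\big|\,\|h-h'\|_J^2-\|h-h'\|_2^2\,\big|\le\tfrac12\|h-h'\|_2^2+C\epsilon_n^2\quad\text{for all }h,h'\in\mathcal N,\tag{A.2}$$

and the same inequality with $[n]$ in place of $J$.

Let $m=b'\circ\xi$, whose derivative is bounded away from zero and infinity on $T$. Let $\hat f$ minimize $\sum_{i\in J}(y_i-m(h(x_i)))^2$ over $h\in\mathcal N$. Put $D_i=m(h(x_i))-m(f(x_i))$ and $e_i=y_i-m(f(x_i))$. The criterion at $h$ minus its value at $f$ is $Z_h=\sum_J(D_i^2-2D_ie_i)$. For small $\lambda>0$,

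$$\mathbb Ee^{\pm\lambda Z_h}\le\exp\Big\{(\pm\lambda+C\lambda^2)\sum_JD_i^2\Big\}.$$

Thus, with probability at least $1-2e^{-n\epsilon_n^2}$, every $h\in\mathcal N$ has $Z_h\ge\frac12\sum_JD_i^2-Cn\epsilon_n^2$, while the net point nearest to $f$ has $Z_h\le Cn\epsilon_n^2$. On this event, $\|\hat f-f\|_J\le C\epsilon_n$. By (A.2), both $\|\hat f-f\|_2$ and $\|\hat f-f\|_{[n]}$ are $O(\epsilon_n)$.

If $\|u\|_{C^\alpha}\le2L$ and $0<r\le1$, then $\|u\|_\infty\le C(r^{-1/2}\|u\|_2+r^\alpha)$. To see this, compare $u$ with a Taylor polynomial on an interval of length $r$ and use equivalence of norms for polynomials of fixed degree. Apply this with $r=\epsilon_n^{2/(2\alpha+1)}$ to the at most $2s$ components of $\hat f-f$. These are orthogonal to each other and to constants, so $\|\hat f-f\|_\infty\le C\epsilon_n^{2\alpha/(2\alpha+1)}$. Therefore

$$\sum_i(\hat f-f)^4(x_i)\le Cn\,(\epsilon_n^2)^{(4\alpha+1)/(2\alpha+1)}=:\rho_n.$$

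This tends to zero by the assumption on $p$ and because $2\alpha(4\alpha+1)>(2\alpha+1)^2$ for $\alpha\ge1$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

We omit the subscript $\mu$ from $V$, $Q$, $I$, and $\gamma$. We first construct the alternatives for the lower bound.

Let $p_0=\min(p,n)$. By Condition 2, we can choose integers $k$ with

$$k=o(n^{1/(2\alpha)}),\qquad p_0k/n\to\infty.$$

In particular, $k\to\infty$ and $k\le\sqrt n$ for large $n$. Fix a smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$, and fix $0<t_1<t$. For $j\le p_0$ and $\omega\in\{-1,1\}^k$, define

$$f_{j,\omega}(x)=\mu+\frac{t_1}{\sqrt n}\sum_{l=0}^{k-1}\omega_l\,\psi(kx_j-l).$$

The nonconstant component has $C^\alpha$ norm $O(k^\alpha/\sqrt n)=o(1)$.

Write $kx_{ij}=l_{ij}+u_{ij}$, with integer part $l_{ij}$ and fractional part $u_{ij}$. Then $f_{j,\omega}(x_i)=\mu+t_1v_i$, where $v_i=n^{-1/2}\omega_{l_{ij}}\psi(u_{ij})$. By Hoeffding's inequality, typical designs have $|v|\to1$ uniformly in $(j,\omega)$. Hence all the $f_{j,\omega}$ belong to $\mathcal H_n(\mu,t)$ for large $n$. We give $(j,\omega)$ the uniform prior.

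**Lemma B.1** (uniformly Gaussian projections). *Fix a finite set $F\subset\mathbb R$. For typical designs, the following holds uniformly over $w,a\in F^n$. The prior law of $(v^\top w,v^\top a)$ is within Prokhorov distance $o(1)$ of the centered normal law with variances $|w|^2/n$ and $|a|^2/n$ and covariance $w^\top a/n$.*

*Proof of Lemma B.1.* Let $F_1=F\cup(F+F)$. For $w\in F_1^n$, put

$$Y_{jl}(w)=n^{-1/2}\sum_{i:\,l_{ij}=l}w_i\psi(u_{ij}),\qquad\text{so that}\qquad v^\top w=\sum_l\omega_lY_{jl}(w).$$

With probability tending to one, every cell $(j,l)$ contains at most $2n/k$ observations. Condition on labels $(l_{ij})$ with this property. The $u_{ij}$ remain independent and uniform. For fixed $w$, the $Y_{jl}(w)$ are therefore independent and centered, and

$$\sum_l\mathbb EY_{jl}(w)^2=|w|^2/n,\qquad\mathbb P(|Y_{jl}(w)|>z)\le2e^{-ckz^2},$$

where the second bound is Hoeffding's inequality.

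Given $\epsilon>0$, call $j$ *bad for $w$* if

$$\Big|\sum_lY_{jl}(w)^2-|w|^2/n\Big|>\epsilon\qquad\text{or}\qquad\max_l|Y_{jl}(w)|>\epsilon.$$

By Bernstein's inequality for sub-exponential variables, this has probability at most $e^{-c_\epsilon k}$ for large $k$. The columns are independent. Hence the probability that some $w\in F_1^n$ has more than $\epsilon p_0$ bad columns is at most

$$|F_1|^n\,2^{p_0}\exp(-c_\epsilon\,\epsilon\,p_0k)\to0.$$

The same conclusion holds if $\epsilon\to0$ sufficiently slowly.

Now take $w,a\in F^n$. All but $3\epsilon p_0$ columns are good for each of $w$, $a$, and $w+a$. Given such a column, $(v^\top w,v^\top a)$ is a Rademacher sum with terms of size $O(\epsilon)$. By polarization, its covariance matrix is within $O(\epsilon)$ of the stated one. These matrices range over a bounded set, so Lindeberg's theorem gives the claim uniformly. ∎

Next we define the ranking problem. Fix a nondecreasing step function $\chi$ with $\int_0^1\chi^2=1$, and a number $z_0$. An action is a permutation $a$ of the vector $(\chi(i/(n+1)))_{i\le n}$. It *succeeds* at $f_{j,\omega}$ if $v^\top a>z_0$.

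**Lemma B.2** (success probability). *Fix a specification, and let $\mathbf V$ be the vector of the $n$ scores at $\mu$. For typical designs, uniformly over all randomized rules $a=a(y)$, the prior probability of success is*

$$\mathbb E_\mu\,\Phi\big(t_1a^\top\mathbf V/n-z_0\big)+o(1).$$

*Proof of Lemma B.2.* Given $\epsilon>0$, choose a centered function $V^\circ$ of $y$ with finitely many values and $\|V-V^\circ\|_2\le\epsilon$. Let $I^\circ$ be its variance, and put

$$\Lambda(z)=\min\{\epsilon^{-1},\ \exp(t_1z-t_1^2I^\circ/2)\}.$$

Let $L_{j,\omega}=dP_{f_{j,\omega}}/dP_\mu$. By (A.1), the central limit theorem, and uniform integrability,

$$\limsup_n\ \max_{j,\omega}\ \mathbb E_\mu|L_{j,\omega}-\Lambda(v^\top\mathbf V^\circ)|\le\mathbb E\big|e^{t_1Z-t_1^2I/2}-\Lambda(Z^\circ)\big|,$$

where $(Z,Z^\circ)$ is centered normal with the covariance of $(V,V^\circ)$. The right side tends to zero with $\epsilon$. Up to this error, the probability of success is

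$$\mathbb E_\mu\,\mathbb E_{j,\omega}\big[\Lambda(v^\top\mathbf V^\circ)\,\mathbf 1\{v^\top a>z_0\}\big].\tag{B.1}$$

In (B.1), the pair $(\mathbf V^\circ,a)$ is independent of $(j,\omega)$, and its entries lie in a fixed finite set. Also $|a|^2/n\to1$, and $\Lambda$ is bounded and continuous. By Lemma B.1, the inner expectation is therefore $\mathbb E[\Lambda(Z_1)\mathbf 1\{Z_2>z_0\}]+o(1)$ uniformly, where $(Z_1,Z_2)$ has the normal law associated with $(\mathbf V^\circ,a)$.

The variance of $Z_1$ is $|\mathbf V^\circ|^2/n$, which tends to $I^\circ$ in probability. Removing the cap $\epsilon^{-1}$ thus changes this expectation by $o_P(1)$ plus a quantity that vanishes with $\epsilon$. Without the cap, exponential tilting shifts $Z_2$ by $t_1a^\top\mathbf V^\circ/n$, so the expectation is

$$\Phi(t_1a^\top\mathbf V^\circ/n-z_0)+o_P(1).$$

Finally, $|a^\top(\mathbf V-\mathbf V^\circ)|/n\le\epsilon+o_P(1)$. All these errors are uniform over rules. Use bounded convergence as $n\to\infty$, and then let $\epsilon\to0$. ∎

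*Proof of Theorem 1.*

**Part I: Lower bound.** We may assume $\gamma>0$. Empirical quantile functions converge in $L^2$. By the rearrangement inequality, under either specification,

$$\max_a\,a^\top\mathbf V/n\to\int_0^1\chi Q\quad\text{in probability},$$

and the maximum is attained by ordering $a$ like the responses.

Take $z_0=\frac{t_1}2\int\chi(Q^A+Q^B)$, and put $d=\frac{t_1}2\int\chi(Q^B-Q^A)$. By Lemma B.2, the ordering rule under $B$ succeeds with probability $\Phi(d)+o(1)$. Every rule under $A$ succeeds with probability at most $\Phi(-d)+o(1)$.

A kernel from $A$ to $B$, followed by the ordering rule, is a rule under $A$. Its success probability differs from that under $B$ by at most the kernel's worst-case error. Hence

$$\liminf_n\delta_n^{\mu,t}(A,B)\ge2\Phi(d)-1.$$

Step functions approximate the supremum in (2.2). Letting $t_1\uparrow t$ gives the lower bound.

**Part II: Upper bound.** Let $\mathcal C\subset L^2(q_\mu^B)$ consist of the functions $\mathbb E[V^A\mid y^B]$, over all couplings of $y^A\sim q_\mu^A$ and $y^B\sim q^B_\mu$. This set is convex, so

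$$\operatorname{dist}(V^B,\mathcal C)=\sup_{\|h\|_2\le1}\Big\{\mathbb E[hV^B]-\sup_{\zeta\in\mathcal C}\mathbb E[h\zeta]\Big\}.$$

Let $\chi$ be the quantile function of $h(y^B)$. The comonotone coupling maximizes the expectation of a product. Hence the inner supremum equals $\int\chi Q^A$, and $\mathbb E[hV^B]\le\int\chi Q^B$. It follows that $\operatorname{dist}(V^B,\mathcal C)\le\gamma$.

Choose a coupling for which $\zeta=\mathbb E[V^A\mid y^B]$ satisfies $\|\zeta-V^B\|_2\le\gamma+\epsilon$. Apply the conditional law of $y^B$ given $y^A$ to each response separately. With $\Delta_i=f(x_i)-\mu$, the output has likelihood ratio

$$\prod_i\mathbb E[R^A_{\Delta_i}\mid y_i^B]=\prod_i(1+\Delta_i\zeta(y_i^B)+r_i),\qquad\|r_i\|_2\le C\Delta_i^2,$$

with respect to $P^B_\mu$. The likelihood ratio of $P_f^B$ has the same form, with $V^B$ in place of $\zeta$.

Take any sequence of designs and functions $f\in\mathcal H_n(\mu,t)$. Pass to a subsequence on which $\sum_i\Delta_i^2\to t_2^2\le t^2$. By (A.1), the two ratios converge jointly to the likelihood ratios of two Gaussian shifts at distance $t_2\|\zeta-V^B\|_2$. By uniform integrability,

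$$\mathrm{TV}(KP_f^A,P_f^B)\to2\Phi(t_2\|\zeta-V^B\|_2/2)-1\le2\Phi(t(\gamma+\epsilon)/2)-1.$$

Letting $\epsilon\to0$ completes the proof. ∎

### B.2 Proof of Theorem 2

**Part I: Necessity.** If the convex order fails at $\eta$, then $\mathbb E(V_\eta^B-z)_+>\mathbb E(V_\eta^A-z)_+$ for some $z$. Both sides are continuous in $\eta$, so $\gamma_\mu(A,B)>0$ at an interior point $\mu$ of $T$. For every $t$, we have $\delta_n\ge\delta_n^{\mu,t}$. Apply Theorem 1 and let $t\to\infty$.

**Part II: Sufficiency.** Strassen's theorem [19] states that $V^B_\eta\le_{cx}V^A_\eta$ implies the existence of a coupling with $\mathbb E[V^A_\eta\mid V^B_\eta]=V^B_\eta$. Scores are one-to-one functions of responses, so this coupling defines a kernel $K_\eta$ from $y^A$ to $y^B$.

The law $K_\eta q^A_{\eta+t}$ has density $\tilde R_t=\mathbb E[R_t^A\mid y^B]$ with respect to $q_\eta^B$. By Lemma A.1, $\|\tilde R_t-R_t^B\|_4\le Ct^2$. Therefore

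$$\mathbb E\big(\tilde R_t^{1/2}-(R_t^B)^{1/2}\big)^2\le\mathbb E\frac{(\tilde R_t-R^B_t)^2}{R_t^B}\le Ct^4.$$

Squared Hellinger distance is subadditive over products. Hence, if $\sum_i(f-f_0)^4(x_i)\le\rho_n$, applying $K_{f_0(x_i)}$ on any set of observations has total variation error at most $C\rho_n^{1/2}$.

Split $[n]$ into halves $J_1$ and $J_2$. Compute the pilot of Lemma A.2 from the $A$-responses on $J_1$, and use it as $f_0$ to convert the responses on $J_2$. Uniformly in $f$, the joint law is now within $o(1)$ of independent $A$-responses on $J_1$ and $B$-responses on $J_2$.

Next compute the pilot for specification $B$ from the converted responses, and use it to convert those on $J_1$. The result is within $o(1)$ of $P_f^B$, uniformly in $f$. Each pilot takes finitely many values, so these operations define a Markov kernel. ∎

### B.3 Proof of Theorem 3

We represent each response by a stopped Brownian motion. From the $A$-responses we then extract a Gaussian vector that is informative enough to generate the $B$-responses.

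**Lemma B.3** (Brownian representation). *For each $\eta\in T$, there is a random interval, independent of a Brownian motion $W$, whose exit time $\kappa$ satisfies $W(\kappa)\sim V_\eta$ and $\mathbb E\kappa=I(\eta)$. Uniformly in $\eta$,*

$$c(t)\le\mathbb P(\kappa>t)\le Ce^{-ct^{1/3}}\quad(t>0),$$

*where $c(t)>0$. Moreover, for small $|\Delta|$,*

$$\big\|\exp\{\Delta W(\kappa)/2-\Delta^2\kappa/4\}-1-\Delta W(\kappa)/2\big\|_2\le C\Delta^2.$$

*Proof of Lemma B.3.* Let $\nu$ be the law of $V_\eta$. Skorokhod's construction [17] draws endpoints $u_-<0<u_+$ from the measure

$$(u_+-u_-)\,\nu(du_-)\,\nu(du_+)/\mathbb E(V_\eta)_+,$$

and sets $u_-=u_+=0$ with the remaining probability $\nu\{0\}$. It gives $W(\kappa)\sim\nu$ and $\mathbb E\kappa=I(\eta)$.

The score is centered, with variance bounded below and fourth moment bounded above. Hence $\mathbb E(V_\eta)_+\ge c$, and $\nu$ gives mass at least $c$ to each of $(-\infty,-c)$ and $(c,\infty)$. The interval thus contains $(-c,c)$ with probability bounded below, which proves the lower tail bound.

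By Lemma A.1, the length $\ell$ of the interval has uniformly exponential tails. Also $\mathbb P(\kappa>t\mid\ell)\le Ce^{-ct/\ell^2}$. Splitting at $\ell=t^{1/3}$ gives the upper tail bound.

For the last assertion, put $z=\Delta W(\kappa)/2-\Delta^2\kappa/4$. Then $|e^z-1-z|\le z^2e^{|\Delta W(\kappa)|/2}$, and Hölder's inequality applies. ∎

*Proof of Theorem 3.* Put $4c_0=\min_T(I_A-I_B)>0$ and $\epsilon=c_0/\max_TI_A$. Use the first $\lceil\epsilon n\rceil$ observations for the pilot of Lemma A.2, and let $J$ index the others. It suffices to construct, for each $f_0\in\mathcal H$, a kernel from the $A$-responses on $J$ to the $B$-responses on $[n]$. Its error must vanish uniformly over $f_0,f\in\mathcal H$ such that

$$\sum_{i=1}^n\Delta_i^4\le\rho_n,\qquad\Delta_i=(f-f_0)(x_i).\tag{B.2}$$

All estimates below are uniform over such pairs. Write $\eta_i=f_0(x_i)$.

**Part I: Finite-dimensional approximation.** Let $k=\lceil n^{1/(2\alpha)}\log^{1/2}n\rceil$. Consider additive functions whose components are piecewise polynomials of degree $\lceil\alpha\rceil-1$ on $k$ equal intervals. Take the basis $\phi$ consisting of the constant and an orthonormal basis of the centered piecewise polynomials in each covariate. It is orthonormal in $L^2([0,1]^p)$. Its dimension and $\sup_x|\phi(x)|^2$ are both at most

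$$Cpk\le Cn/\log^{11/2}n.$$

Write $\phi_i=\phi(x_i)$. By Taylor approximation, there is a vector $h$ such that $\max_i|\Delta_i-\phi_i^\top h|\le Ck^{-\alpha}=o(n^{-1/2})$.

The matrix Bernstein inequality [21] states that independent centered symmetric $D\times D$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge z\Big)\le2D\exp\Big\{-\frac{z^2}{2v+2Rz/3}\Big\}.$$

With $R=Cpk$ and $v=Cnpk$, it shows that typical designs satisfy

$$\Big\|\sum_{i\in J'}\phi_i\phi_i^\top-|J'|\,\mathbf I\Big\|=o(n)\qquad\text{for }J'=J,\ J^c,\ [n].\tag{B.3}$$

Fix such a design. Let $w_i\in[0,\log^4n]$ be independent, with $\mathbb Ew_i^2\le C$. The same inequality, now with $R=Cpk\log^4n$, gives

$$\Big\|\sum_i(w_i-\mathbb Ew_i)\phi_i\phi_i^\top\Big\|=o_P(n).\tag{B.4}$$

**Part II: Passage to Brownian paths.** For either specification, apply Lemma B.3 independently at each $\eta_i$. Record the interval and the path $W_i$ up to its exit time $\kappa_i$. We use two laws for these data.

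The law $\mathbb P_f$ is obtained by drawing $y_i\sim q_{f(x_i)}$ and then drawing the interval and path from their driftless conditional law, given that $W_i(\kappa_i)$ equals the score of $y_i$ at $\eta_i$. This step does not use $f$, and $y_i$ can be recovered from $W_i(\kappa_i)$. Under the second law $\mathbb D_h$, each $W_i$ has constant drift $\phi_i^\top h$.

With respect to the driftless law, the two densities are

$$\prod_iR_{\Delta_i}\qquad\text{and}\qquad\prod_i\exp\{(\phi_i^\top h)W_i(\kappa_i)-(\phi_i^\top h)^2\kappa_i/2\}.$$

By Lemmas A.1 and B.3 and (B.2),

$$\mathrm{TV}(\mathbb P_f,\mathbb D_h)^2\le C\sum_i\{\Delta_i^4+(\Delta_i-\phi_i^\top h)^2\}\to0.\tag{B.5}$$

For any function $w$ of $\kappa_i$, the Cauchy–Schwarz inequality shows that its mean under $\mathbb P_f$ differs from its driftless mean by at most $C|\Delta_i|\,\|w\|_2$. Similarly, $\mathbb P_f(\kappa_i>\log^4n)=o(1/n)$, and the second moment of $\kappa_i$ under $\mathbb P_f$ is bounded.

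Apply (B.4) to $w_i=\mathbf 1\{\kappa_i>t\}$ for $A$ and to $w_i=\min(\kappa_i,\log^4n)$ for $B$. For each fixed $t$, we obtain

$$\sum_{i\in J}\mathbf 1\{\kappa_i^A>t\}\phi_i\phi_i^\top=\sum_{i\in J}\bar F_i(t)\phi_i\phi_i^\top+o_P(n),\tag{B.6}$$

$$\sum_{i=1}^n\kappa_i^B\phi_i\phi_i^\top=\Sigma+o_P(n),\qquad\Sigma=\sum_{i=1}^nI_B(\eta_i)\phi_i\phi_i^\top.\tag{B.7}$$

Here $\bar F_i$ is the driftless survival function of $\kappa_i^A$, and the errors are in operator norm. By (B.5), both statements also hold under $\mathbb D_h$.

**Part III: Extracting a Gaussian vector from $A$.** By Lemma B.3, we can choose a fixed mesh $\theta>0$ and a fixed integer $m$ such that $\theta\sum_{r=1}^m\bar F_i(r\theta)\ge I_A(\eta_i)-c_0$ for every $i$. For $t\in((r-1)\theta,r\theta]$ and $r\le m$, put

$$\Gamma_t=(1-\epsilon)\sum_{i\in J}\bar F_i(r\theta)\phi_i\phi_i^\top,\qquad M_t=\sum_{i\in J}\mathbf 1\{\kappa_i^A\ge t\}\phi_i\phi_i^\top.$$

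The lower tail bound in Lemma B.3 and (B.3) give $\Gamma_t\succeq cn\mathbf I$. The matrix $M_t$ decreases in $t$. Applying (B.6) at the $m$ grid points therefore shows that

$$M_t\succeq\Gamma_t\quad\text{for all }t\le m\theta\tag{B.8}$$

with probability tending to one. By (B.3), the matrix $\Gamma=\int_0^{m\theta}\Gamma_t\,dt$ satisfies

$$\Gamma\succeq\Sigma+\big(3c_0-2\epsilon\max_TI_A-o(1)\big)n\mathbf I=\Sigma+(c_0-o(1))\,n\mathbf I.\tag{B.9}$$

Let $\tilde W$ be an independent vector Brownian motion. At times when $M_t\succeq\Gamma_t$, define

$$dZ_t=\Gamma_tM_t^{-1}\sum_{i\in J}\mathbf 1\{\kappa_i^A\ge t\}\phi_i\,dW_i+(\Gamma_t-\Gamma_tM_t^{-1}\Gamma_t)^{1/2}\,d\tilde W.$$

At other times, set $dZ_t=0$. The integrands are predictable and piecewise constant, so $Z=Z_{m\theta}$ is computable from the paths and $\tilde W$ without knowledge of $h$.

Under $\mathbb D_h$, the displayed increment has drift $\Gamma_th\,dt$ and quadratic covariation $\Gamma_t\,dt$. If we instead used the increment $\Gamma_th\,dt+\Gamma_t^{1/2}d\tilde W$ at the other times, Lévy's characterization would give a terminal value with law exactly $\mathcal N(\Gamma h,\Gamma)$. The two constructions agree on (B.8). Hence the law of $Z$ is within $o(1)$ of $\mathcal N(\Gamma h,\Gamma)$ in total variation.

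**Part IV: Generating $B$ from the Gaussian vector.** Consider the $n$ paths for specification $B$ under $\mathbb D_h$, run simultaneously. Let $H_t=\sum_i\min(\kappa_i^B,t)\phi_i\phi_i^\top$. Stop at the first time $\varsigma$ at which either all paths have exited or $\Gamma-H_t$ becomes singular. This time is almost surely finite for every $h$, and $H_\varsigma\preceq\Gamma$. The stopped data have likelihood ratio

$$\exp(h^\top U-h^\top H_\varsigma h/2),\qquad U=\sum_i\phi_iW_i(\min(\kappa_i^B,\varsigma)).$$

Append an observation $U'$ whose conditional law is $\mathcal N((\Gamma-H_\varsigma)h,\Gamma-H_\varsigma)$. The likelihood ratio of the enlarged data is

$$\exp\{h^\top(U+U')-h^\top\Gamma h/2\}.$$

It has mean one at $h=0$ for every choice of $h$ in the formula. Hence $U+U'\sim\mathcal N(0,\Gamma)$ under the driftless law, and $U+U'\sim\mathcal N(\Gamma h,\Gamma)$ in general. Moreover, $U+U'$ is sufficient. The conditional law of the stopped data given $U+U'$ is therefore a kernel, free of $h$, that generates the stopped data exactly from a $\mathcal N(\Gamma h,\Gamma)$ vector.

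By (B.7) and (B.9), all $n$ paths exit before $\Gamma-H_t$ becomes singular, with probability tending to one. On that event, read off the responses from the endpoints. Otherwise, output arbitrary responses. By (B.5), the output is within $o(1)$ of $P_f^B$.

Composing the kernels in Parts II–IV gives the required kernel for each $f_0$. Taking $f_0$ to be the pilot, which is independent of the responses on $J$, proves the theorem. ∎
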